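# Critical Total-Cost Constraints in Contextual Bandits with Knapsacks: $T^{1/2}, T^{1/4}, T^{1/8},\dots$, with Application to Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** For contextual bandits with knapsacks [CBwK] and signed costs, Chzhen, Giraud, Li and Stoltz (2023) handle total-cost constraints down to the order $\sqrt T$ of central-limit fluctuations. We determine how much lower one can go, on every instance whose costs depend on the context through finitely many types. With $d$ constraints, to be met with probability $1-T^{-d}$, the best average reward is asymptotically a step function of the exponents of the budgets. It can jump only at $1/2,1/4,\dots,2^{-d}$, and all these jumps occur. We compute the steps explicitly. Our lower bound holds for learners who know the instance, and it is matched, up to $\tilde O(\sqrt T)$ regret, by a strategy that does not. Every threshold $T^{2^{-k}}$ arises when spending is equalized between groups that are revealed only after the decision. Neither the finiteness of types nor the high confidence can be dropped. In particular, with three groups and a fixed confidence level, the critical exponent varies continuously with that level.

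## 1. Setting, earlier work, and main contributions

We study CBwK in the form given by Chzhen et al. (2023), recalled in Box A. Costs are signed, and there need not be a null-cost action. We write the total-cost constraints as $TB+D_T$, where $B\in[0,1)^d$ is fixed and the *allowance* $D_T\ge 0$ is sublinear in $T$. A small total-cost constraint is a component with $B_j=0$. Fairness constraints are of this kind. The instance is fixed and $T\to\infty$.

> **Box A: CBwK with an allowance**
>
> **Known:** context set $\mathcal X$, finite action set $\mathcal A$, horizon $T$, vectors $B$ and $D_T$.
>
> **In round** $t=1,\dots,T$:
> 1. A fresh context $x_t\sim\nu$ is revealed.
> 2. The learner chooses $a_t\in\mathcal A$.
> 3. A reward $r_t\in[0,1]$ and a cost $c_t\in[-1,1]^d$ are observed. Their law given the past depends only on $(x_t,a_t)$, with means $r(x_t,a_t)$ and $c(x_t,a_t)$.
>
> **Goal:** a large $\sum_t r_t$, subject to $\sum_t c_t\le TB+D_T$.

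We call a strategy *safe* if it meets the constraints with probability at least $1-T^{-d}$. The usual guarantees are polylogarithmic in the inverse of the risk, so they keep their form at this confidence level.

**Overview of earlier work.** CBwK originates with Badanidiyuru et al. (2014). For linear models, Agrawal and Devanur (2016) needed budgets of order $T^{3/4}$. Chzhen et al. (2023) reached $\tilde O(\sqrt T)$. They regard $\sqrt T$ as the natural limit, and support this by an informal argument for problems without a null-cost action. On the other hand, feedback is known to beat $\sqrt T$ when all fluctuations can be counteracted. To our knowledge, the range between these two situations has not been described.

**Overview of the contributions.**

1. We prove a lower bound for each instance and each vector of allowances, whose components may have different orders (Theorem 1).
2. We match it with a learning strategy (Theorem 2). Consequently, the smallest allowance compatible with sublinear regret is, up to logarithms, one of $T^{1/2},T^{1/4},\dots,T^{2^{-d}},1$. The order $\sqrt T$ of Chzhen et al. is either optimal for an instance, or can be lowered at least to $T^{1/4}$.
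3. We realize every exponent $2^{-k}$ by a fairness problem. We also show that the exponents fill an interval if the risk is fixed or the types are infinitely many (Theorem 3 and Proposition 1).

### 1.1 Detailed comparison with earlier work

**Small budgets and small violations.** Guo and Liu (2025) also treat budgets $\Omega(\sqrt T)$. Without strict feasibility, regret and violation $\tilde O(\sqrt T)$ are attainable; see Ben Yahmed (2026) and the references there. That paper improves the regret on non-degenerate instances and keeps the violation at $\tilde O(\sqrt T)$. These results correspond to the first of our $d+1$ regimes.

**Counteracting fluctuations.** The idea goes back at least to the biased coin of Efron (1971). Flajolet and Jaillet (2015) use it for bandits with knapsacks. Kumar and Kleinberg (2022) use it with signed costs, under non-degeneracy assumptions that exclude zero drifts. Mannor and Perchet (2013) separate fast from slow rates in approachability. We make no non-degeneracy assumption, and the intermediate exponents appear because corrections are themselves noisy.

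**Constraints imposed at all times.** The closest work in technique concerns probabilistic vector addition systems (Ajdarów and Kučera, 2023; Ajdarów, 2025). There the model is known, counters start at $n$, and the run ends once a counter is negative. For strongly connected systems, polynomial survival times have integer degrees, which corresponds to budgets $T^{1/k}$. We share two ideas with that work: the fluctuations that can be compensated form a vector space, and linear-programming duality bounds the use of the other actions.

A constraint on the final total behaves differently. Exponents such as $1/3$ never occur. Moreover, a learner may overspend and wait for the noise to undo the excess. Ruling this out is the main difficulty of our lower bound, and we use Doob's $h$-transform for it.

**Repeated square roots.** Our recursion is a stochastic analogue of facial reduction (Borwein and Wolkowicz, 1981). That method produces exponents $2^{-k}$ in the error bounds of Sturm (2000) for matrix inequalities.

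### 1.2 Outline

Section 2 gives the assumptions and two examples. Section 3 states the classification. Section 4 discusses its hypotheses and limitations. Full proofs are in the appendices.

## 2. More on the setting, and two motivating examples

A static policy $\pi$ maps contexts to distributions over $\mathcal A$. We write $r(\pi)$ and $c(\pi)$ for its mean reward and cost, and
$$\mathrm{OPT}(B)=\sup\{r(\pi):c(\pi)\le B\},\qquad \sup\emptyset=-\infty .$$
We assume $\mathrm{OPT}(B)>-\infty$. The regret is $T\,\mathrm{OPT}(B)-\sum_t r_t$. Norms are Euclidean unless indicated, and $e_j$ is the $j$-th basis vector. The notation $\tilde O$ hides powers of $\ln T$ and constants that may depend on the instance.

### 2.1 Motivating examples: corrections that create noise

**Example 1 (a cascade).** There is no context, $B=0$, and $\xi$ denotes a fresh uniform sign. The actions are:

- a null action, with reward $0$ and cost $0$;
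- for $1\le j\le d$, an action $a_j$ with reward $j/d$ and cost $\xi e_j$;
- for $1\le j<d$, an action $a'_j$ with reward $0$ and cost $-e_j+\xi e_{j+1}$.

Playing $a_j$ throughout leaves an excess of order $T^{1/2}$ in component $j$. Removing it with $a'_j$ leaves $T^{1/4}$ in component $j+1$. Removing that leaves $T^{1/8}$ in component $j+2$, and so on until component $d$.

**Example 2 (equalized spending under unawareness).** There are $G\ge2$ equally likely groups and $m\ge1$ kinds of aid. There is no context, and the group $g_t$ is revealed after the action. The actions are:

- a null action, with reward $0$;
- a main action, with reward $1$, which gives one unit of aid $1$;
- for $1\le j<m$ and each group $g$, an action $(j,g)$ with reward $0$. It gives one unit of aid $j+1$, and offers one unit of aid $j$ that is taken up only if $g_t=g$.

Let $F_j\in\mathbb R^G$ list the amounts of aid $j$ received by the groups, minus their average. We require $\|F_j\|_\infty\le D_T$ for all $j$. This is the fairness constraint of Chzhen et al., imposed on each kind of aid with tolerance $\tau=GD_T/T$. Here $d=2Gm$, $B=0$ and $\mathrm{OPT}(B)=1$.

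### 2.2 Modeling and estimation

**Assumption 1 (finitely many cost types).** There is a known map $\theta:\mathcal X\to\Theta$, with $\Theta$ finite, such that the law of $c_t$ depends on $(x_t,a_t)$ only through $(\theta(x_t),a_t)$. Every type has positive probability.

The cost laws are unknown and otherwise arbitrary. Rewards may depend on the whole continuous context. The experiments of Chzhen et al. satisfy this assumption, with the groups as types.

Only the upper bound needs the next assumption, which is Assumption 2 of Chzhen et al. It covers finite, linear and logistic models.

**Assumption 2 (estimation).** Sequential estimates of $r$ and $c$ are available, with known error bounds $\varepsilon_t(x,a,\delta)$ that hold simultaneously with probability $1-\delta$. Whatever actions are played, $\sum_{t\le T}\varepsilon_{t-1}(x_t,a_t,\delta)=O(\sqrt T\ln(T/\delta))$.

We use their dual strategy as a subroutine. The following is their Theorem 1 for the average constraints $B+2b_n\mathbf 1$, combined with their Lemma 3 for $\widetilde B=B+b_n\mathbf 1/2$.

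**Fact 1 (Chzhen et al., 2023).** *Under Assumption 2, for $n$ large and $\delta$ polynomially small in $n$, there are a known $b_n=\tilde O(1/\sqrt n)$ and a strategy such that, with probability at least $1-\delta$,*
$$\sum_{t\le n}(c_t-B)\le 2nb_n\mathbf 1,\qquad \sum_{t\le n}r_t\ge n\,\mathrm{OPT}(B)-\tilde O\big((1+\Lambda)\sqrt n\big),$$
*where $\Lambda=\big(\mathrm{OPT}(B+b_n\mathbf 1)-\mathrm{OPT}(B)\big)/b_n$.*

## 3. The value of a small allowance

Set $h_q=T^{2^{-q}}$ for $0\le q\le d$, and $h_{d+1}=1$. Fix a vector of *levels* $\mathbf k\in\{1,\dots,d+1\}^d$. Level $k_j$ stands for allowances between $h_{k_j}$ and $h_{k_j-1}$.

A *rule* is a map $i:\Theta\to\mathcal A$. Its *outcome* $Y_i$ has the law of $c_t-B$ when $a_t=i(\theta(x_t))$. For bookkeeping, we add two fictitious moves per component, which take no time:

- *waste $j$*, with outcome $e_j$, writes off one unused unit;
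- *overdraft $j$*, with outcome $-e_j$, draws one unit from the allowance.

A *move* is a rule, a waste or an overdraft. Let $\mu_i=\mathbb E Y_i$. For a set $S$ of moves, $\operatorname{cone}(S)$ is the convex cone generated by $\{\mu_i:i\in S\}$, with $\operatorname{cone}(\emptyset)=\{0\}$.

Starting from $L_{d+1}=\mathbb R^d$, define for $q=d,\dots,1$
$$
\begin{aligned}
U_q&=\{\text{moves } i: Y_i\in L_{q+1}\text{ a.s.}\}\setminus\{\text{overdrafts } j: k_j>q\},\\
L_q&=\operatorname{cone}(U_q)\cap\big(-\operatorname{cone}(U_q)\big),\\
A_q&=\{i\in U_q:\mu_i\in L_q\}.
\end{aligned}\tag{1}
$$
The first line also defines $U_0$. Informally, the subspace $L_q$ contains the directions in which a deviation of size $h_q$, of either sign, can be repaired.

An action is *admissible* for a type if it gives $c_t-B\in L_1$ almost surely on that type. The rules in $U_0$ are exactly those that use only admissible actions. Define
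$$\mathrm{OPT}_{\mathbf k}=\sup\{r(\pi): c(\pi)\le B,\ \pi\text{ uses only admissible actions}\}.$$
For $\mathbf k=(1,\dots,1)$, every $L_q$ is $\mathbb R^d$ and $\mathrm{OPT}_{\mathbf k}=\mathrm{OPT}(B)$.

Both bounds rest on two lemmas, proved in Appendix A.

**Lemma 1.** *Let $1\le q\le d$.*

*(a) We have $L_q\subseteq L_{q+1}$, $U_{q-1}\subseteq A_q\subseteq U_q$, and $L_q=\operatorname{cone}(A_q)$.*

*(b) If $s\in L_q$, $s\ge0$ and $s_j>0$, then waste $j$ belongs to $A_q$.*

*(c) There is a vector $w_q$ such that $\langle w_q,Y_i\rangle$ has positive mean for $i\in U_q\setminus A_q$, has zero mean and positive variance for the rules in $A_q\setminus U_{q-1}$, and vanishes almost surely for all other moves in $A_q$.*

**Lemma 2.** *There are $H,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$, that $c(\pi)\le B+\varepsilon\mathbf 1$, and that $\pi$ plays an inadmissible action with probability at most $\varepsilon$. Then $\mathrm{OPT}_{\mathbf k}>-\infty$ and $r(\pi)\le\mathrm{OPT}_{\mathbf k}+H\varepsilon$.*

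### 3.1 Lower bound

**Theorem 1.** *Let Assumption 1 hold, and let $D_{T,j}=o(h_{k_j-1})$ for all $j$. Any sequence of safe strategies, even one that knows the instance, satisfies*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}r_t\le\mathrm{OPT}_{\mathbf k}.$$
*If $\mathrm{OPT}_{\mathbf k}=-\infty$, no safe strategy exists for large $T$.*

The proof, in Appendix B, shows by downward induction that the moves outside $U_q$ are used $o(h_q)$ times. To handle learners who wait for favorable noise, we first reweight the probability so that the noise in direction $w_q$ stays above $-h_q$, for every $q$. Safety survives this change. We then show, one level at a time, that safety forces the reweighting to be negligible. This is possible only if the noisy rules of level $q$ are played $o(h_q^2)=o(h_{q-1})$ times.

### 3.2 A matching strategy

Let $K=\lceil\ln T\rceil$. Let $\Delta=\tilde O(\sqrt T)$ be a known number with $\Delta\ge\sqrt T$ and $\Delta\ge 2nb_n$ for $T/2\le n\le T$, where $b_n$ is taken at risk $T^{-d}/2$. Given estimates $\hat\mu_i$, put
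$$\hat C(S)=\Big\{\sum_{i\in S}z_i\hat\mu_i: z\ge0,\ \|z\|_1\le K\Big\}.$$
The strategy is in Box B. If an instruction cannot be carried out, it plays arbitrarily from then on.

> **Box B: Dual strategy followed by repairs**
>
> **1. Exploration.** Play each rule $K^8$ times. Estimate $\mu_i$ and $\mathbb E[Y_iY_i^\top]$ by averages, using exact values for fictitious moves. Determine the sets in (1) by the tests of Appendix C.
>
> **2. Main phase.** Run the strategy of Fact 1 afresh on the admissible actions, until $\lceil K^3\Delta\rceil$ rounds remain. Let the *balance* $u$ be the sum of $c_t-B$ over this phase. For each waste $j\in A_1$, replace $u_j$ by $\max\{u_j,0\}$.
>
> **3. Repair.** While $\|u\|>K^4$, make the following *step*:
> - Find the least index $q\in\{1,\dots,d\}$ with $\operatorname{dist}\big(-u/\|u\|,\hat C(A_q)\big)\le1/4$.
> - Take $z\ge0$ supported on $A_q$ with $\|z\|_1\le K\|u\|$ and $\|u+\sum_iz_i\hat\mu_i\|\le\|u\|/4$.
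> - Perform each move $i$ exactly $\lfloor z_i\rfloor$ times, and add the outcomes to $u$.
>
> **4. Remaining rounds.** Suppose $n$ rounds remain. If $n\le K^7$, play arbitrarily to the end. Otherwise play a rule of $U_0$ for $\lfloor n/K^2\rfloor$ rounds, add the outcomes to $u$, and return to 3.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathrm{OPT}_{\mathbf k}>-\infty$. For all large $T$, with probability at least $1-T^{-d}$, the strategy of Box B satisfies*
$$\sum_{t\le T}c_{t,j}\le TB_j+\tilde O(h_{k_j})\quad\text{for all }j,\qquad \sum_{t\le T}r_t\ge T\,\mathrm{OPT}_{\mathbf k}-\tilde O(\sqrt T).$$

The proof is in Appendix C. The subspaces $L_q$ are learned only to accuracy $1/\mathrm{polylog}(T)$, although the deviations along them differ by powers of $T$. Choosing the least index overcomes this: a higher index is used only after the larger deviations have been removed.

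### 3.3 Discussion of the bounds

The two theorems immediately give the following statements.

**Corollary 1 (the staircase).** *Under Assumptions 1 and 2, let $D_{T,j}=T^{\alpha_j}$ with $\alpha_j\in(0,1)\setminus\{2^{-1},\dots,2^{-d}\}$. The best expected average reward of a safe strategy converges to $\mathrm{OPT}_{\mathbf k}$, where $k_j=\min\{d+1,\lceil\log_2(1/\alpha_j)\rceil\}$.*

For instance, an allowance $T^{0.49}$ never gives a better limiting reward than $T^{0.26}$.

For a common allowance on all components, write $\mathrm{OPT}_k$ for $\mathrm{OPT}_{(k,\dots,k)}$. Define the *depth* $k^\star$ as the largest $k\le d+1$ with $\mathrm{OPT}_k=\mathrm{OPT}(B)$.

**Corollary 2 (the critical allowance).** *Under Assumptions 1 and 2, an allowance $\tilde O(h_{k^\star})$ permits a safe strategy with regret $\tilde O(\sqrt T)$. If $k^\star\le d$ and the allowance is $o(T^{2^{-k^\star}})$, every safe strategy has expected regret $\Omega(T)$.*

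Chzhen et al. use the benchmark $T\,\mathrm{OPT}(B+D_T/T)$. By Lemma 2 with $\mathbf k=(1,\dots,1)$, it exceeds ours by $O(\|D_T\|)$. Corollary 2 therefore holds for it too.

**All the jumps occur.** Consider Example 1 with common level $k$, so that $L_k=\mathbb R^d$. Suppose $q<k$ and $L_{q+1}=\operatorname{span}(e_1,\dots,e_p)$. Then $U_q$ consists of the null action, the actions $a_1,\dots,a_p$ and $a'_1,\dots,a'_{p-1}$, and the wastes $1,\dots,p$. Hence $L_q=\operatorname{span}(e_1,\dots,e_{p-1})$. It follows that $L_1=\operatorname{span}(e_1,\dots,e_{d+1-k})$ and
$$\mathrm{OPT}_k=\frac{d+1-k}{d}.$$
This single instance has a jump at each of $1/2,\dots,2^{-d}$. The null action is inessential: deleting it only changes $\mathrm{OPT}_{d+1}$ to $-\infty$.

## 4. Necessity of the hypotheses, and limitations

**Fairness and the confidence level.** In Example 2, let $p_T(\alpha,\rho)$ be the supremum, over strategies, of the probability of meeting the constraints with $D_T=T^\alpha$ and having regret at most $T^\rho$.

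**Theorem 3.** *In Example 2:*

*(i) The depth is $m$. The critical fairness tolerance is thus $\tau=T^{2^{-m}-1}$, up to logarithms.*

*(ii) Let $G\ge4$, $D_T=o(T^{2^{-m}})$ and $\varepsilon>0$. For any strategies, the probability of meeting the constraints and earning at least $\varepsilon T$ tends to $0$.*

*(iii) If $m=2$, $0<\alpha<1/4$ and $1/2<\rho<1$, then*
$$\lim_{T\to\infty}p_T(\alpha,\rho)=\begin{cases}1&\text{if }G=2,\\[2pt] \dfrac{2\rho-1}{2\rho-4\alpha}&\text{if }G=3,\\[6pt] 0&\text{if }G\ge4.\end{cases}$$

With four groups or more, the thresholds $T^{2^{-m}}$ therefore hold at every fixed confidence level. With three groups, $m=2$, regret $T^\rho$ and a fixed risk $\delta<1/(2\rho)$, the critical exponent is
$$\alpha=\frac{1-2\rho\delta}{4(1-\delta)}.$$
This takes every value in $(0,1/4)$, so the classification does not extend to fixed risks. The three cases reflect recurrence and transience of random walks in dimension $G-1$.

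**Infinitely many cost types.** Assumption 1 cannot be removed either.

**Proposition 1.** *For every $\alpha\in(0,1/2)$, there is a linear model with $d=2$ and $B=0$ with the following properties. An allowance $\tilde O(T^\alpha)$ permits a safe strategy with regret $\tilde O(\sqrt T)$. With an allowance $o(T^\alpha)$, every safe strategy has expected regret $\Omega(T)$.*

**Limitation 1: fixed instances.** The results are not uniform over instances, and the horizon from which Theorem 2 applies may be very large. Box B also enumerates all $|\mathcal A|^{|\Theta|}$ rules.

**Limitation 2: the critical windows.** We do not determine the value of allowances between $h_k$ and $h_k\,\mathrm{polylog}(T)$.

**Limitation 3: intermediate risks.** We do not know the largest risk for which Theorem 1 holds on all instances.

## References

- S. Agrawal and N. Devanur (2016). Linear contextual bandits with knapsacks. *NeurIPS*.
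- M. Ajdarów (2025). Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006.
- M. Ajdarów and A. Kučera (2023). Asymptotic complexity estimates for probabilistic programs and their VASS abstractions. arXiv:2307.04707.
- A. Badanidiyuru, J. Langford and A. Slivkins (2014). Resourceful contextual bandits. *COLT*.
- A. Ben Yahmed (2026). Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
- J. Borwein and H. Wolkowicz (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83.
- E. Chzhen, C. Giraud, Z. Li and G. Stoltz (2023). Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. *NeurIPS*; arXiv:2305.15807.
- B. Efron (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.
- A. Flajolet and P. Jaillet (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv preprint.
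- H. Guo and X. Liu (2025). On stochastic contextual bandits with knapsacks in small budget regime. *ICLR*.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- R. Kumar and R. Kleinberg (2022). Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*.
- S. Mannor and V. Perchet (2013). Approachability, fast and slow. *COLT*.
- P. Mörters and Y. Peres (2010). *Brownian Motion*. Cambridge University Press.
- F. Spitzer (1958). Some theorems concerning 2-dimensional Brownian motion. *Trans. Amer. Math. Soc.* 87.
- J. Sturm (2000). Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10.
- A. Zaitsev (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $C_q=\operatorname{cone}(U_q)$. If $v,v'\in C_q$ and $v+v'\in L_q$, then $-v=v'-(v+v')\in C_q$. Thus
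$$v,v'\in C_q\ \text{ and }\ v+v'\in L_q\quad\Longrightarrow\quad v\in L_q.\tag{2}$$

(a) The generators of $C_q$ lie in $L_{q+1}$, so $L_q\subseteq L_{q+1}$. A move of $U_{q-1}$ has its outcome in $L_q$ and is not an overdraft with $k_j>q$, so it belongs to $A_q$. By (2), a nonnegative combination of generators that lies in $L_q$ involves only moves of $A_q$.

(b) Use downward induction. Since $s\in L_{q+1}$, each $e_j$ with $s_j>0$ lies in $L_{q+1}$; for $q=d$ this is trivial. These wastes therefore belong to $U_q$, and (2) puts them in $A_q$.

(c) If $i\in U_q\setminus A_q$, then $-\mu_i\notin C_q$. Farkas' lemma gives a linear form that is nonnegative on $C_q$, hence zero on $L_q$, and positive at $\mu_i$. Summing these forms shows that
$$\{w\in L_q^\perp:\langle w,\mu_i\rangle>0\text{ for all }i\in U_q\setminus A_q\}$$
is nonempty. It is also open in $L_q^\perp$.

For a rule $i\in A_q\setminus U_{q-1}$, the outcome $Y_i$ is not almost surely in $L_q$. The vectors $w\in L_q^\perp$ with $\langle w,Y_i\rangle=0$ a.s. thus form a proper subspace of $L_q^\perp$. Choose $w_q$ in the open set and outside these finitely many subspaces. All moves of $A_q$ have means in $L_q$, and those other than the rules just considered have outcomes in $L_q$. ∎

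We use Hoffman's (1952) bound in the following form. For a fixed finite system of linear equalities and inequalities that has a solution, the distance from any point to the solution set is at most a constant times its largest violation.

**Proof of Lemma 2.** Let $y(\theta,a)$ be the probability that the type is $\theta$ and $\pi$ plays $a$. The vector $y$ lies in the compact polytope of nonnegative vectors with the correct type marginals. The mean cost and the probability of an inadmissible action are linear in $y$.

If no point of the polytope satisfies the two hypotheses with $\varepsilon=0$, then by compactness none does for small $\varepsilon$, and the claim is vacuous. Otherwise Hoffman's bound gives such a point $y'$ with $\|y-y'\|_1\le H\varepsilon$.

Modify $\pi$ as follows. Keep the action $a$ it draws with probability $\min\{1,y'(\theta,a)/y(\theta,a)\}$. Otherwise redraw proportionally to $(y'-y)_+(\theta,\cdot)$. The new static policy has frequencies $y'$, so it competes in $\mathrm{OPT}_{\mathbf k}$. It disagrees with $\pi$ with probability at most $H\varepsilon$. ∎

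## Appendix B. Proof of Theorem 1

The argument applies along any sequence of horizons for which safe strategies exist. We write $o_p$ and $O_p$ for orders in probability.

**Step 1: Reduction to rules.** Generate round $t$ as follows. First draw the learner's random seed and, independently for each type $\theta$, a context $x_t^\theta\sim\nu(\cdot\mid\theta)$. Let $i_t(\theta)$ be the action the learner would choose at $x_t^\theta$. Then draw the type $\theta_t$ and set $x_t=x_t^{\theta_t}$. This preserves the law of the interaction.

Let $\mathcal F_{t-1}$ contain everything generated up to and including $i_t$. By Assumption 1, $c_t-B$ has the law of $Y_{i_t}$ given $\mathcal F_{t-1}$.

Put $S=\sum_t(c_t-B)$. For a rule $i$, let $N_i$ count the rounds with $i_t=i$. Set $N_i=(-S_j)_+$ for waste $j$, and $N_i=(S_j)_+$ for overdraft $j$. Then
$$S+\sum_{i\text{ fictitious}}N_i\mu_i=0.\tag{3}$$
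For a set $I$ of moves, write $N(I)=\sum_{i\in I}N_i$, and let $M_q=\sum_{i\notin U_q}N_i$. Let $\mathcal E$ be the event that the constraints hold. On $\mathcal E$, overdraft $j$ has count at most $D_{T,j}=o(h_{k_j-1})$.

**Step 2: Changes of measure.** Rescale the vectors $w_q$ of Lemma 1 so that $|\langle w_q,Y_i\rangle|\le1$ for all moves. Define the martingales
$$X^q_t=\sum_{s\le t}\langle w_q,c_s-B\rangle\,\mathbf 1\{i_s\in A_q\setminus U_{q-1}\},\qquad 1\le q\le d.$$
Let $\sigma_q$ be the first time at which $X^q_t\le1-h_q$, and set
$$Z^q_t=1+X^q_{t\wedge\sigma_q}/h_q\ \in\ (0,\,1+T/h_q].$$

By Lemma 1(a), the $2d$ sets $A_q\setminus U_{q-1}$ and $U_q\setminus A_q$ are pairwise disjoint. In each round, at most one $Z^q$ can move, and which one is determined by $\mathcal F_{t-1}$. Products of distinct $Z^q$ are therefore martingales with mean $1$. Define probability measures by
$$\mathbb Q_0=\mathbb P,\qquad d\mathbb Q_q=Z^q_T\,d\mathbb Q_{q-1}.$$
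Under $\mathbb Q_q$, the conditional law of $c_t$ is unchanged unless $i_t\in A_p\setminus U_{p-1}$ for some $p\le q$. Moreover, for every $q$,
$$\mathbb Q_q(\mathcal E^c)\le T^{-d}\prod_{p=1}^d(1+T/h_p)\longrightarrow0.\tag{4}$$

We prove by downward induction that
$$M_q=o_p(h_q)\quad\text{under }\mathbb Q_q.\tag{5}$$
The moves outside $U_d$ are the overdrafts with $k_j=d+1$, so (4) gives (5) for $q=d$. Assume now that (5) holds for some $q\ge1$.

**Step 3: The change of measure at level $q$ is negligible.** Choose $\gamma>0$ with $\langle w_q,\mu_i\rangle\ge2\gamma$ on $U_q\setminus A_q$. The rules in this set keep their laws under both $\mathbb Q_q$ and $\mathbb Q_{q-1}$. By Hoeffding's lemma,
$$\exp\Big(-2\gamma\sum_{s\le t}\big(\langle w_q,c_s-B\rangle-\gamma\big)\mathbf 1\{i_s\in U_q\setminus A_q\}\Big)$$
is a supermartingale under both measures. At time $T$, the sum inside is thus below $-x$ with probability at most $e^{-2\gamma x}$.

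Take the inner product of (3) with $w_q$. The moves of $A_q$ contribute $X^q_T$. Those of $U_q\setminus A_q$ contribute at least $\gamma N(U_q\setminus A_q)-O_p(1)$. The others contribute at least $-M_q$. Under both measures, therefore,
$$X^q_T+\gamma N(U_q\setminus A_q)\le M_q+O_p(1).\tag{6}$$

By (5) and (6), $(X^q_T)_+=o_p(h_q)$ under $\mathbb Q_q$. If $\sigma_q\le T$, then $Z_T^q\le1$. Otherwise $Z^q_T=1+X^q_T/h_q$. Hence $(Z^q_T-1)_+\to0$ in $\mathbb Q_q$-probability. Since $(1-1/Z_T^q)_+$ is bounded,
$$\tfrac12\,\mathbb E_{\mathbb Q_{q-1}}|Z^q_T-1|=\|\mathbb Q_q-\mathbb Q_{q-1}\|_{\rm TV}=\mathbb E_{\mathbb Q_q}(1-1/Z^q_T)_+\longrightarrow0.\tag{7}$$

**Step 4: Counting the moves of level $q$.** We now work under $\mathbb Q_{q-1}$. By (7), we still have $M_q=o_p(h_q)$. The increments of $X^q$ have their original conditional laws, so $X^q$ is a martingale.

Doob's maximal inequality and (7) give $\max_{t\le T\wedge\sigma_q}|X_t^q|=o_p(h_q)$. In particular, $\sigma_q>T$ with probability tending to $1$, and
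$$\max_{t\le T}|X^q_t|=o_p(h_q).\tag{8}$$
Then (6) yields $N(U_q\setminus A_q)=o_p(h_q)$.

Let $n_t$ count the rounds $s\le t$ with $i_s\in A_q\setminus U_{q-1}$. By Lemma 1(c), each such round has conditional variance at least some constant $v>0$. Fix $\eta>0$. Let $\sigma$ be the first time at which $|X^q_t|>\eta h_q$, or $T$ if there is none. Optional stopping gives
$$v\,\mathbb E\,n_\sigma\le\mathbb E(X^q_\sigma)^2\le(\eta h_q+1)^2.$$
By (8) and Markov's inequality, $\limsup_T\mathbb Q_{q-1}(n_T>\eta h_q^2)\le\eta/v$. As $\eta$ is arbitrary, $n_T=o_p(h_q^2)=o_p(h_{q-1})$.

Finally, the fictitious moves in $A_q\setminus U_{q-1}$ are overdrafts with $k_j=q$. By (4), their counts are $o_p(h_{q-1})$. Adding these bounds proves (5) for $q-1$.

**Step 5: Conclusion.** We have shown that $M_0=o_p(T)$ under $\mathbb P$. The expected fraction of rounds with an inadmissible action therefore tends to $0$.

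Let $\pi_t$ be the history-dependent policy of round $t$, and set $\bar\pi(x)=T^{-1}\sum_t\mathbb E[\pi_t(x)]$. Since $x_t$ is independent of the past,
$$r(\bar\pi)=\frac1T\,\mathbb E\sum_tr_t,\qquad c(\bar\pi)\le B+\frac{D_T}{T}+2T^{-d}\mathbf 1,$$
and $\bar\pi$ plays an inadmissible action with probability $o(1)$. Lemma 2 gives $\mathrm{OPT}_{\mathbf k}>-\infty$ and $r(\bar\pi)\le\mathrm{OPT}_{\mathbf k}+o(1)$. ∎

## Appendix C. Proof of Theorem 2

Throughout, $T$ is large enough in terms of the instance. All outcomes have norm at most $2\sqrt d$.

**Step 1: Exploration finds the sets in (1).** By Hoeffding's inequality, every $\mu_i$ and every column of $\mathbb E[Y_iY_i^\top]$ is estimated within $K^{-3}$, except with probability $e^{-\Omega(K^2)}$. On this event, for all sets $S$ of moves and all $\|v\|\le4d$,
$$\big|\operatorname{dist}(v,\hat C(S))-\operatorname{dist}(v,\operatorname{cone}(S))\big|\le K^{-2}.\tag{9}$$

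To see this, note that the projection of $v$ on $\operatorname{cone}(S)$ has norm at most $\|v\|$. By Carathéodory's theorem, it is a nonnegative combination of linearly independent generators. There are finitely many such families, so the coefficients are $O(1)$, and the restriction $\|z\|_1\le K$ does not change the distance. Replacing each $\mu_i$ by $\hat\mu_i$ then moves each combination by at most $K\cdot K^{-3}$.

The set $U_d$ is known in advance. The rest of (1) reduces to membership questions:

- a move $i\in U_q$ is in $A_q$ if and only if $-\mu_i\in\operatorname{cone}(U_q)$;
- $Y_i\in L_q$ a.s. if and only if all columns of $\mathbb E[Y_iY_i^\top]$ lie in the subspace $\operatorname{cone}(A_q)$.

The strategy declares $v\in\operatorname{cone}(S)$ when its estimate $\hat v$ satisfies $\operatorname{dist}(\hat v,\hat C(S))\le1/K$. Only finitely many pairs $(v,S)$ can occur, and each true distance is zero or a positive constant. By (9), all the answers are correct.

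Since $\mathrm{OPT}_{\mathbf k}>-\infty$, every type has an admissible action. The admissible actions are thus exactly those used by the rules of $U_0$.

**Step 2: The main phase.** For each type, replace every inadmissible action by a fixed admissible one. This gives a CBwK problem that satisfies Assumption 2 and has value $\mathrm{OPT}_{\mathbf k}$ at $B$. By Lemma 2, the quantity $\Lambda$ of Fact 1 is at most $H$ for this problem.

The phase lasts $T-\tilde O(\sqrt T)$ rounds. With probability at least $1-T^{-d}/2$, it earns $T\,\mathrm{OPT}_{\mathbf k}-\tilde O(\sqrt T)$ and ends with $u\le\Delta\mathbf 1$. Rewards are nonnegative, so this proves the reward bound.

By admissibility, $u\in L_1$. Hoffman's bound gives $s\in L_1$ with $s\ge0$ and $\|u+s\|=O(\Delta)$. If waste $j$ is not in $A_1$, then $s_j=0$ by Lemma 1(b), so $|u_j|=O(\Delta)$. The other components lie in $[0,\Delta]$ after the replacement in Box B, which adds only vectors of $L_1$. The first repair therefore starts with $u\in L_1$ and $\|u\|\le K\Delta$.

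**Step 3: Repairs are well defined and short.** If $L_1=\{0\}$, the balance stays at $0$ and no step is made. Otherwise $1\le\dim L_1\le\dots\le\dim L_{d+1}=d$, so $L_\ell=L_{\ell+1}$ for some $\ell\le d$. As long as $u\in L_\ell$, (9) shows that an index $q\le\ell$ is selected. The moves used then have outcomes in $L_{\ell+1}=L_\ell$. The rules of $U_0$ do too, so $u$ stays in $L_\ell$ and an index always exists.

A step that starts at $\|u\|=x$ uses at most $Kx$ rounds. Call the sum of its centered outcomes its *noise*. Apply Hoeffding's inequality conditionally on the past, with a union bound over the at most $T$ steps that use a round. Except with probability $Te^{-\Omega(K^2)}$, every step has noise of norm at most $K^{3/2}\sqrt x$. The three exceptional events so far have total probability at most $T^{-d}$, and we work outside them.

Since $x>K^4$, the step ends with
$$\|u\|\le x/4+K^{-2}x+O(1)+K^{3/2}\sqrt x\le x/2.$$
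The last three terms account for estimation, rounding and noise. A repair that starts at norm $x$ thus uses at most $2Kx$ moves.

The first repair takes at most $2K^2\Delta$ rounds, which are available. Consider a later one, and let $n>K^7$ be the number of rounds that remained at the preceding instruction 4. It starts at norm at most $K^4+2\sqrt d\,n/K^2$, so it takes at most $n/2$ rounds, which are also available.

Each return from instruction 4 reduces the remaining time by a fraction at least $1/(2K^2)$. There are therefore at most $3K^3$ repairs. Since the rules of $U_0$ have outcomes in $L_1$, each repair starts with
$$\|u\|\le K^2\Delta,\qquad\operatorname{dist}(u,L_1)\le K^4.\tag{10}$$

**Step 4: High indices are used only on small balances.** Fix a repair. Let $x_q$ be the norm of $u$ at the start of its first step of index at least $q$, or $0$ if there is none.

Suppose $x_{q+1}>0$. At the corresponding step, index $q$ was rejected. By (9),
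$$\operatorname{dist}(u,L_q)\ge(1/4-K^{-2})\,x_{q+1}\ge x_{q+1}/5.$$
Earlier steps of index below $q$ used moves of $U_{q-1}$, whose outcomes lie in $L_q$. Earlier steps of index $q$ used moves with means in $L_q$, so only their noise affects this distance. Those steps started at norms at most $x_q,x_q/2,x_q/4,\dots$. With (10), we get
$$x_{q+1}/5\le K^4+4K^{3/2}\sqrt{x_q}.$$
Since $x_q\ge x_{q+1}>K^4$, this gives $x_{q+1}\le6K^2\sqrt{x_q}$. Starting from $x_1\le K^2\Delta$, induction yields
$$x_q\le36K^4(K^2\Delta)^{2^{1-q}}=\tilde O(h_q),\qquad 1\le q\le d.$$

**Step 5: Total costs.** Overdraft $j$ can belong to $A_q$ only if $q\ge k_j$. It is never used if $k_j=d+1$. Otherwise it is used at most $2Kx_{k_j}$ times per repair, hence $\tilde O(h_{k_j})$ times in all.

The balance omits only the exploration and the final rounds, which number $O(K^8)$. Thus $\sum_t(c_{t,j}-B_j)$ equals the final $u_j$, minus the amount of waste $j$, plus the amount of overdraft $j$, up to $O(K^8)$. The final balance has norm at most $K^4$, which gives the cost bound. ∎

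## Appendix D. Proof of Theorem 3

**Part (i).** Let $V\subset\mathbb R^G$ be the space of vectors with zero sum. A cost has the form $(f,-f)$, where $f=(f_1,\dots,f_m)\in V^m$ is the increment of $(F_1,\dots,F_m)$. Let $E_j$ be the space of such vectors with $f_{j+1}=\dots=f_m=0$.

The main action has mean cost $0$. Action $(j,g)$ has mean $f_j=(e_g-\mathbf 1/G)/G$ and zero mean in the other blocks. As $g$ varies, these vectors generate $V$ as a cone.

Take a common level $k\ge2$. Then $L_k=\mathbb R^d$ and $\operatorname{cone}(U_{k-1})=E_{m-1}+[0,\infty)^d$. The coordinate sum vanishes on $E_{m-1}$, so $L_{k-1}=E_{m-1}$.

Next suppose $q<k$ and $L_{q+1}=E_j$ with $j\ge1$. Then $U_q$ consists of the null action, the main action, and the actions $(j',g)$ with $j'<j$. Hence $L_q=E_{j-1}$. It follows that $L_1=E_{\max\{m+1-k,0\}}$, so the main action is admissible exactly when $k\le m$. It is the only action with positive reward, so the depth is $m$.

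**Representation by random walks.** Give the main action rank $0$, and $(j,g)$ rank $j$. Let $N_j$ count the rounds of rank $j$, with $N_m=0$. Generate the groups in successive rounds of rank $j-1$ from a separate i.i.d. uniform sequence $(g^j_s)_{s\ge1}$. With $W_j(n)=\sum_{s\le n}(e_{g^j_s}-\mathbf 1/G)$, we have
$$\|F_j-W_j(N_{j-1})\|_\infty\le N_j,\qquad 1\le j\le m.\tag{11}$$

The steps of $W_j$ are bounded, centered and isotropic in $V$. By Zaitsev (1998), $W_j$ can be coupled with a Brownian motion on $V$ of the same covariance, with error almost surely $O(\ln T)$ on $[0,T]$.

We use two standard formulas (Mörters and Peres, 2010, Chapter 3). Start a Brownian motion at radius $x$, with $x_-<x<x_+$.

- In dimension $n\ge3$, it ever reaches radius $x_-$ with probability $(x_-/x)^{n-2}$.
- In dimension $2$, it reaches $x_-$ before $x_+$ with probability $\ln(x_+/x)/\ln(x_+/x_-)$.

**Part (ii).** Here $\dim V\ge3$. If $y_T+\ln T=o(\sqrt{n_T})$, the coupling and the first formula give
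$$\mathbb P\big(\exists n\in[n_T,T]:\|W_j(n)\|_\infty\le y_T\big)\longrightarrow0.\tag{12}$$

We claim that, for each $j$, there is a deterministic $z_j=o(h_j)$ such that the constraints imply $N_j\le z_j$, outside an event of vanishing probability. For $j=m$, take $z_m=0$.

Given $z_j$, the constraints and (11) imply $\|W_j(N_{j-1})\|_\infty\le D_T+z_j=o(h_j)$. Since $h_{j-1}=h_j^2$, we can choose $z_{j-1}=o(h_{j-1})$ with $D_T+z_j+\ln T=o(\sqrt{z_{j-1}})$. Then (12) proves the claim for $j-1$. The total reward is $N_0$, and $z_0=o(T)$.

**Part (iii).** The case $G\ge4$ follows from (ii). For $2\alpha<a<\rho$, define
$$\mathcal H_a=\big\{\exists n\in[T^a,T^\rho]:\|W_2(n)\|_\infty\le T^\alpha\big\}.$$

*Upper bound.* Let $2\alpha<a<1/2$. Success requires $N_0\ge T-T^\rho$ and $N_1\le T^\rho$. By the central limit theorem and Kolmogorov's maximal inequality, with probability tending to $1$ we have $\|W_1(n)\|_\infty\ge2T^a$ for all $n\in[T-T^\rho,T]$. Success then requires $N_1\ge T^a$, by (11). Since $F_2=W_2(N_1)$, we obtain $p_T(\alpha,\rho)\le\mathbb P(\mathcal H_a)+o(1)$.

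*Lower bound.* Let $1/2<a<\rho$. Play the main action for $T-\lfloor T^\rho\rfloor$ rounds. Then keep playing $(1,g)$ for a group $g$ that currently has the least aid $1$. Switch permanently to the null action as soon as all constraints hold.

After the first phase, the amounts of aid $1$ differ by $O_p(\sqrt T)$. Each offer is taken up with probability $1/G$. After $O_p(\sqrt T)$ offers, the amounts therefore differ by at most $1$, and further offers preserve this. So the strategy succeeds on $\mathcal H_a$, up to an event of vanishing probability. Thus $p_T(\alpha,\rho)\ge\mathbb P(\mathcal H_a)-o(1)$.

*The limit of $\mathbb P(\mathcal H_a)$.* If $G=2$, the Brownian motion has a zero in $[T^a,T^\rho]$ with probability tending to $1$. Hence $\mathbb P(\mathcal H_a)\to1$.

For $G=3$, we follow the computation of Spitzer (1958). At time $T^a$, the Brownian motion has radius $T^{a/2+o_p(1)}$. Fix $b>a$ and $C>0$. By the second formula, it then reaches radius $CT^\alpha$ before radius $T^{b/2}$ with probability tending to $(b-a)/(b-2\alpha)$.

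By scaling, radius $T^{b/2}$ is first reached at time $T^{b+o_p(1)}$. Let $b$ tend to $\rho$ from both sides. The limit does not depend on $C$, so neither the coupling error nor the choice of norm matters. We obtain
$$\mathbb P(\mathcal H_a)\longrightarrow\frac{\rho-a}{\rho-2\alpha}.$$
Letting $a\to1/2$ in the upper and lower bounds completes the proof. ∎

## Appendix E. Proof of Proposition 1

Let $s=1-2\alpha$, and let contexts be uniform on $[0,1]$. Besides a null action, there are two actions:

- $a$, with reward $1$ and cost $(\xi,0)$, where $\xi$ is a uniform sign;
- $a'$, with reward $0$ and cost $(-1,x^s)$.

For each action, the means are linear in the features $(1,x^s)$. We have $\mathrm{OPT}(0)=1$.

For the upper bound, play $a'$ when $x_t\le(\ln T)/\sqrt T$, and $a$ otherwise. Except with probability $e^{-\Omega(\ln^2T)}$, action $a'$ is played between $\frac12\sqrt T\ln T$ and $2\sqrt T\ln T$ times, and the signs sum to at most $\frac12\sqrt T\ln T$. The first total cost is then nonpositive, the second is $\tilde O(T^{(1-s)/2})=\tilde O(T^\alpha)$, and the regret is $\tilde O(\sqrt T)$.

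For the lower bound, consider safe strategies with allowance $D_T=o(T^\alpha)$, and fix $\eta>0$. With probability tending to $1$, at most $2\eta\sqrt T$ contexts lie below $\eta/\sqrt T$. The second constraint allows at most $D_T(\sqrt T/\eta)^s=o(\sqrt T)$ plays of $a'$ at the other contexts. As $\eta$ is arbitrary, $a'$ is played $o_p(\sqrt T)$ times.

Suppose the expected regret were $o(T)$ along a subsequence. Then $a$ would be played $T-o_p(T)$ times. By the central limit theorem and Kolmogorov's maximal inequality, the first total cost divided by $\sqrt T$ would converge in law to a standard Gaussian. The first constraint would then fail with probability tending to $1/2$, contradicting safety. ∎
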